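\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\def\PP{\mathbb P}\def\EE{\mathbb E}\def\RR{\mathbb R}\def\KK{\mathbb K}
\def\cF{\mathcal F}\def\cH{\mathcal H}\def\cI{\mathcal I}\def\cA{\mathcal A}
\def\cV{\mathcal V}\def\bC{\mathbf C}\def\sz{\mathsf z}
\def\Re{\operatorname{Re}}\def\Sig{\operatorname{Sig}}

\begin{document}

\title[Information under multiplicative fractional noise]{The Growth of Information in Partially Observed Systems with Multiplicative Fractional Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we determine how fast information accumulates in the observation equation $d\xi=h\,dt+\sum_jC_j\xi\,dB^j+D\,dW$ of Zheng and Hu, where $B$ is a fractional Brownian motion with $H\in(1/3,1)$. The matrices are constant, $D$ is invertible, and the $C_j$ generate a nilpotent Lie algebra. The signal $h$ is bounded, may use feedback, and satisfies a conditional mean square H\"older condition when $H>1/2$. If the vectors $C_jx$ span the observation space for no $x$, the maximal information received by time $T$ is of order $T$. Otherwise it is $T^{H+o(1)}$, and it is exactly of order $T^H$ when the $C_j$ are diagonalizable. The transformed observation of Zheng and Hu always gives order $T$. In the spanning case, for a dissipative state with additive Brownian noise and Lipschitz data, observing $\xi$ does not improve the long run average cost. Observing its transform can.
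\end{abstract}
\maketitle

\section{Introduction and problem formulation}

Fix $H\in(1/3,1)$. We work with three independent objects: an $m$-dimensional fractional Brownian motion (fBm) $B$ with Hurst parameter $H$, a $k$-dimensional Brownian motion $W$, and a random element $\Theta$ of a Polish space. The element $\Theta$ is what the observer wants to learn, for instance the noise of a hidden state. Let $\cF_t$ be generated by $\Theta$ and $(B_s,W_s)_{s\le t}$.

Zheng and Hu \cite{ZH} study optimal control when the observation is
\begin{equation}\label{xi}
d\xi_t=h_t\,dt+\sum_{j=1}^mC_j\xi_t\,dB^j_t+D\,dW_t,\qquad \xi_0=0 .
\end{equation}
The integral against $B$ is a Young integral or a geometric rough integral. They remove it by the transformation
\begin{equation}\label{zeta}
d\Lambda_t=-\sum_j\Lambda_tC_j\,dB^j_t,\quad\Lambda_0=I,\qquad
\zeta_t:=\Lambda_t\xi_t=\int_0^t\Lambda_s(h_s\,ds+D\,dW_s),
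\end{equation}
and then derive a maximum principle for controls adapted to $\zeta$. We may take \eqref{zeta} as the definition of $\xi$. Our assumptions are the following.

\begin{enumerate}
\item[\bf(H1)] $C_1,\dots,C_m,D$ are constant $k\times k$ matrices, $D$ is invertible, and the Lie algebra generated by the $C_j$ is nilpotent.
\item[\bf(H2)] For a fixed $a>0$, the signal $h$ is $(\cF_t)$-progressive and $|h|\le a$. If $H>1/2$, then also
$\EE[|h_t-h_s|^2\mid\cF^\xi_s]\le a^2(t-s)$ for $0\le t-s\le1$.
\end{enumerate}

Condition (H1) is the nilpotency hypothesis of \cite{ZH} for constant coefficients. Condition (H2) allows feedback from the observation.

We ask how much such a sensor can tell in the long run, and whether the transformation changes the answer. With $I(\cdot\,;\cdot)$ denoting mutual information, put
\[
\cI^\xi(T)=\sup I(\Theta;\xi_{[0,T]}),\qquad \cI^\zeta(T)=\sup I(\Theta;\zeta_{[0,T]}),
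\]
the suprema being over all $\Theta$ and all $h$ satisfying (H2). Call the system \emph{spanning} if $C_1x,\dots,C_mx$ span $\RR^k$ for some $x$. Every scalar equation with some $C_j\ne0$ is spanning. Under (H1)--(H2), Theorem \ref{main} gives:
\[
\begin{array}{ll}
\cI^\xi(T)\asymp T&\text{if the system is not spanning},\\
cT^H\le\cI^\xi(T)\le C_\varepsilon T^{H+\varepsilon}&\text{if it is spanning},\\
\cI^\xi(T)\asymp T^H&\text{if it is spanning and the $C_j$ are diagonalizable over $\mathbb C$},\\
\cI^\zeta(T)\asymp T&\text{in all cases}.
\end{array}
\]
Theorem \ref{control} draws the consequence for a dissipative state with additive Brownian noise and Lipschitz data. In the spanning case, observing $\xi$ lowers the optimal cost on $[0,T]$ by at most $T^{(1+H)/2+o(1)}$. In a scalar example, observing $\zeta$ lowers it by $cT$. So the original and the transformed control problems are not equivalent in general.

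The mechanism can be seen when $k=m=1$ and $C_1=1$. Then $\log(1+|\xi_t|)$ is close to $B_t-\min_{[0,t]}B$, and the signal can be mistaken for a change $h/\xi$ in the derivative of $B$. It is therefore visible only while $B$ is near its running minimum, which happens for a time of order $T^H$. A proof has to overcome three obstacles. Feedback can push $\xi$ toward the origin. There is no Markov property. In higher dimension, $\xi$ can be large while the vectors $C_j\xi$ are nearly dependent.

Linear growth is classical for the white Gaussian channel with feedback \cite{KZZ}. The long time behavior of filters with additive fractional noise is studied in \cite{ACKM}. Ding, Peres, Ranade and Zhai \cite{DPRZ} show that independent multiplicative observation noise can prevent stabilization in discrete time. In their model the noise multiplies the state, whereas in \eqref{xi} it multiplies the accumulated observation. For $H=1/2$ and $h=0$, our scalar example is a null recurrent diffusion, and sublinear information is familiar for such diffusions \cite{HK}. We know of no earlier result on the growth of information for \eqref{xi} with $H\neq1/2$.

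The exponent comes from Molchan's persistence theorem \cite{Mol}. That theorem was refined in \cite{AGP}, and exact asymptotics were recently obtained in \cite{Mon,SP}. We claim nothing new about the persistence probability itself. What we need is an estimate that survives an adapted perturbation and can be decoupled from local events (Proposition \ref{key}).

Section 2 collects Gaussian and algebraic facts. In Section 3 we absorb the signal into the noises and compare $\xi$ with a ruin problem, which is estimated in Section 4. Sections 5 and 6 contain the upper and lower bounds, and Section 7 the main theorems. Three longer proofs are placed in the appendix.

\section{Preliminary}

Constants $c,C>0$ may depend on $H$, $a$, the matrices and fixed exponents, but not on time, $h$ or $\Theta$. We write $O(L^{-\infty})$ for a quantity that is $O(L^{-N})$ for every $N$. Replacing $\xi$ by $D^{-1}\xi$, which changes $a$ by bounded factors, we assume $D=I$. Put $\eta_t=\int_0^th_s\,ds+W_t$. We extend $B$ to negative times when convenient.

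\subsection{Some Gaussian facts}
Let $Z$ be a nonzero constant multiple of a scalar two-sided fBm, and let $M_t=\max_{[0,t]}Z$. Write $\cH$ for the Cameron--Martin space of $Z$ or of $B$. For bounded $f$ with compact support, up to a constant factor,
\begin{equation}\label{CM}
\Big\|\int_0^\cdot f\Big\|_\cH^2=
\begin{cases}
\iint f_s\cdot f_t\,|t-s|^{-2H}\,ds\,dt,&H<1/2,\\
\int|f_t|^2\,dt,&H=1/2,\\
\iint|f_t-f_s|^2|t-s|^{-2H}\,ds\,dt,&H>1/2 .
\end{cases}
\end{equation}
Restricting the process to an interval can only decrease this norm. If $H>1/2$ and $f$ vanishes outside $[0,T]$, the last expression is at most
\begin{equation}\label{CM2}
C\sup|f|^2+C\int_0^T|f|^2+C\iint_{0<s<t<T,\ t-s<1}\frac{|f_t-f_s|^2}{(t-s)^{2H}}\,ds\,dt .
\end{equation}
For a centered Gaussian process $G$, a Cameron--Martin element $\psi$, a functional $F\ge0$ and $p>1$, the Cameron--Martin formula and H\"older's inequality give
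\begin{equation}\label{shift}
\EE F(G+\psi)\le\|F(G)\|_p\exp\big(\|\psi\|^2/(2p-2)\big).
\end{equation}
We also use the following results, in which $G$ is a centered Gaussian vector.
\begin{enumerate}
\item[(a)] \cite{Mol} $\PP(M_t\le1)=t^{H-1+o(1)}$.
\item[(b)] \cite{Har} Let $\nu$ be the law of $G$ conditioned on a convex set, with mean $\bar x$. Then $\int g(x-\bar x)\,d\nu\le\EE g(G)$ for convex $g$.
\item[(c)] \cite{JP} If the off-diagonal covariances of $G$ are nonpositive, then $\EE g_1g_2\le\EE g_1\,\EE g_2$ for bounded nonincreasing functions of disjoint sets of coordinates.
\item[(d)] \cite{CW} For a nonzero polynomial $Q(G)$ of degree at most $d$, $\PP(|Q(G)|\le\varepsilon\|Q(G)\|_2)\le C_d\varepsilon^{1/d}$.
\end{enumerate}

\subsection{The structure of the flow}
The weight decomposition of a nilpotent Lie algebra gives $\RR^k=\bigoplus_iE_i$. Each $E_i$ is a vector space over $\KK_i\in\{\RR,\mathbb C\}$, on which $C_j$ acts as $\lambda^i_j+N_j$. Here $\lambda^i\in\KK_i^m$, and the $N_j$ are $\KK_i$-linear and simultaneously strictly triangular. Write $x^i$ for the component of $x$ in $E_i$. Choose nonzero $\KK_i$-linear forms $\ell_i$ on $E_i$, extended by zero, with $\ell_iN_j=0$ for all $j$.

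If the $C_j$ are diagonalizable, each $\operatorname{ad}C_j$ is both semisimple and nilpotent on the Lie algebra, so the $C_j$ commute. In that case we take $E_i=\KK_i$.

The flow $\Phi_{s,t}=\Lambda_t^{-1}\Lambda_s$ equals $e^{\lambda^i\cdot(B_t-B_s)}U_{s,t}$ on $E_i$. The matrix $U_{s,t}$ is the flow with coefficients $N_j$, so it is a linear function of the iterated integrals of $B$ of order less than $k$. We have
\begin{equation}\label{flow}
\xi_t=\Phi_{s,t}\xi_s+\int_s^t\Phi_{u,t}\,d\eta_u,\qquad
z^i_t:=\ell_i(\xi_t)=\int_0^te^{\lambda^i\cdot(B_t-B_u)}\ell_i(d\eta_u).
\end{equation}
Given $B$, the integrals against $W$ here are Wiener integrals.

Let $\bC(x)$ be the matrix with columns $C_jx$, and let $\cA=\{y:\ell_i(y)=1\text{ for all }i\}$. If all $\ell_i(x)\ne0$, write $x=\mathsf S(x)y(x)$, where $y(x)\in\cA$ and $\mathsf S(x)$ is multiplication by $\ell_i(x)$ on $E_i$. Then $\bC(x)=\mathsf S(x)\bC(y(x))$. Put $P(y)=\det\bC(y)\bC(y)^\top$.

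\begin{lemma}\label{alg}
Suppose the system is spanning. Then $f\mapsto(\lambda^i\cdot f)_i$ maps $\RR^m$ onto $\prod_i\KK_i$, and in particular $\Re\lambda^i\neq0$. The polynomial $P$ does not vanish identically on $\cA$. The connected unipotent group generated by the $N_j$ acts transitively on $\cA$.
\end{lemma}

\begin{proof}
Let $\bC(x)$ be onto. Since $\ell_i(\bC(x)f)=(\lambda^i\cdot f)\ell_i(x)$, the first claim holds and all $\ell_i(x)\ne0$. Hence $P(y)\neq0$ at $y=y(x)$. A vector $\bC(y)f$ tangent to $\cA$ has all $\lambda^i\cdot f=0$, so it equals $\sum_jf^jN_jy$. The orbit of $y$ is therefore open in $\cA$. Orbits of connected unipotent groups are closed \cite[Theorem 3.1.4]{CG}, so the orbit is $\cA$.
\end{proof}

\section{Transformation of the equation}

We first distribute the signal between the two noises.

\begin{lemma}\label{hide}
If $h_t=\bC(\xi_t)f_t+g_t$ with $f,g$ bounded and progressive, then
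\[
I(\Theta;\xi_{[0,T]})\le\frac12\EE\int_0^T|g_t|^2dt+\frac12\EE\Big\|\int_0^\cdot f1_{[0,T]}\Big\|_\cH^2 .
\]
\end{lemma}

\begin{proof}
Put $B'=B+\int_0^\cdot f$ and $W'=W+\int_0^\cdot g$. Let $\Lambda'$ solve the first equation in \eqref{zeta} with $B'$ in place of $B$. As a limit of dyadic approximations, it is a measurable function of $B'$. The matrix $\Lambda'\Lambda^{-1}$ is absolutely continuous, with derivative $-\Lambda'(\sum_jf^jC_j)\Lambda^{-1}$. Hence
\[
d(\Lambda'\xi)=d(\Lambda'\Lambda^{-1}\zeta)=\Lambda'\big(d\eta-\bC(\xi)f\,dt\big)=\Lambda'\,dW',
\]
and $\xi$ is a measurable function of $(B',W')$.

Let $V$ be the Brownian motion in the Volterra representation of $B$. This representation has a causal inverse. So $B'$ corresponds to $V$ plus an adapted drift, whose energy is the squared Cameron--Martin norm of $\int_0^\cdot f$ on $[0,T]$. By F\"ollmer's inequality \cite[Proposition 1]{Leh}, the law of a Brownian motion with adapted drift has entropy at most half the expected energy, relative to Wiener measure. Apply this given $\Theta$. The claim follows because $I(\Theta;B',W')$ is at most the mean entropy of the conditional law of $(B',W')$ relative to any fixed law.
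\end{proof}

Now suppose the system is spanning. Fix $i$, drop it from the notation, and set
\[
w_t=(1+|z_t|)^{-1},\qquad Z^t_v=\Re\lambda\cdot(B_t-B_{t-v}).
\]
Each $Z^t$ is a multiple of an fBm. The norms of the real forms $\Re(e^{\mathrm i\vartheta}\ell)$ lie in an interval $[\sigma_0,\sigma_1]\subset(0,\infty)$, where only $\vartheta=0$ is considered if $\KK=\RR$. Let $a_1=a\|\ell\|$. For a continuous path $\sz$ with $\sz_0=0$, a deterministic continuous $\sigma$ with values in $[\sigma_0,\sigma_1]$, and a Brownian motion $\beta$, define
\[
R^\sigma_t(\sz)=\sup_{r\le t}\int_0^re^{\sz_v}(\sigma_v\,d\beta_v-a_1dv),\qquad
\Psi_t(\sz)=\sup_\sigma\EE\big(1+R_t^\sigma(\sz)\big)^{-2}.
\]
The variable $R$ is the maximal discounted loss in a ruin problem. It does not involve $h$.

\begin{lemma}\label{ruin}
Given $B$, the variable $|z_t|$ stochastically dominates $R^\sigma_t(Z^t)$ for some $\sigma$ depending on $B$. Thus $\EE[w_t^2\mid B]\le\Psi_t(Z^t)$. Moreover, $\Psi_t(\sz)$ is nonincreasing in $t$, continuous in $\sz|_{[0,t]}$, and nonincreasing in the increments of $\sz$.
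\end{lemma}

\begin{proof}
The process $Y_u=\Re(e^{-\lambda\cdot B_u}z_u)$ satisfies
\[
dY_u=e^{-\Re\lambda\cdot B_u}(h'_u\,du+\sigma_u\,d\beta'_u).
\]
Here $|h'|\le a_1$, $\sigma_u\in[\sigma_0,\sigma_1]$ is a continuous function of $B_u$, and $\beta'$ is a Brownian motion given by an integral against $W$. Put $\beta=\int\operatorname{sgn}(Y)\,d\beta'$, with $\operatorname{sgn}0=-1$. By L\'evy's theorem $(\beta,V)$ is a Brownian motion, so $\beta$ is independent of $B$. Tanaka's formula gives, for every $s\le t$,
\[
|z_t|\ge e^{\Re\lambda\cdot B_t}|Y_t|\ge\int_s^te^{\Re\lambda\cdot(B_t-B_u)}(\sigma_u\,d\beta_u-a_1du).
\]
Condition on $B$ and reverse time to obtain the first claim.

Monotonicity in $t$ is clear, and continuity follows from Doob's inequality. Finally, let $\rho=e^{\sz'-\sz}$ be nondecreasing, and let $\mathsf I,\mathsf I'$ be the integrals defining $R^\sigma(\sz),R^\sigma(\sz')$. Then
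\[
\mathsf I_r=\rho_r^{-1}\mathsf I'_r+\int_0^r\mathsf I'\,d(-\rho^{-1})\le\sup_{[0,r]}\mathsf I',
\]
because the weights are nonnegative and have total mass one.
\end{proof}

\section{Estimates near the records}

Call a random variable \emph{$L$-local} if it is measurable with respect to $(Z_s)_{|s|\le L}$ together with a $\sigma$-field independent of $Z$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{dec}
There is $p<\infty$ such that, for $1\le L\le t$ and every $L$-local $F\ge0$,
\[
\EE\big[F;\ Z_s\le(2s)^{H/2}\text{ for all }s\in[2L,t]\big]\le C\|F\|_p\,(L/t)^{1-H}.
\]
\end{lemma}

\begin{lemma}\label{esc}
Let $\gamma\in(0,1)$. Outside a set of paths $Z|_{[0,L]}$ of probability $O(L^{-\infty})$, and uniformly in the path and in $\sigma$,
\[
\PP\big(\log(1+R^\sigma_L(Z))<M_L-L^\gamma\mid Z\big)=O(L^{-\infty}).
\]
\end{lemma}

In view of Lemma \ref{ruin}, the second lemma says that bounded feedback cannot hold the observation down.

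\begin{proposition}\label{key}
For $\delta>0$, $t\ge0$ and every $1$-local $F\ge0$,
\[
\EE\big[F\,\Psi_t(Z)^\delta\big]+\EE\big[Fe^{-\delta M_t}\big]\le C_\delta\|F\|_{2p}(1+t)^{H-1}.
\]
\end{proposition}

\begin{proof}
By monotonicity we may assume $t=2^n\geq1$. Let $L_*$ be the largest $L\in\{1,2,4,\dots,t\}$ with $M_L>L^{H/2}$, and let $L_*=1$ if there is none. On $\{L_*=L\}$ we have $Z_s\le(2s)^{H/2}$ for $s\in[2L,t]$. Also, on this event,
\[
\Psi_t^\delta+e^{-\delta M_t}\le F_L:=(\Psi_L^\delta+e^{-\delta M_L})\,1\{M_L>L^{H/2}\text{ or }L=1\}.
\]
Lemma \ref{esc} with $\gamma=H/4$ gives $\|F_L\|_{2p}=O(L^{-\infty})$. Apply Lemma \ref{dec} to $FF_L$ and sum over $L$.
\end{proof}

The matching lower bound uses a discrete form of Molchan's argument \cite{Mol}.

\begin{lemma}\label{low}
Let $J_n(Z)=\sum_{j=0}^{n-1}\max_{[j,j+1]}e^Z$. There is $r$ such that $\PP(J_n\le r)\ge cn^{H-1}$ for large $n$.
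\end{lemma}

\begin{proof}
Stationarity of increments and $\EE Z_1=0$ give $\EE\log(J_{n+1}-J_1)=\EE\log J_n$. Therefore
\[
d_n:=\EE\log J_{n+1}-\EE\log J_n=\EE\log\Big(1+\frac{J_1}{J_{n+1}-J_1}\Big)
\]
is nonincreasing. Since $e^{M_n}\le J_n\le ne^{M_n}$, we have $\EE\log J_n=n^H\EE M_1+O(\log n)$. Hence $nd_n\ge\EE\log J_{2n}-\EE\log J_n\ge cn^H$ for large $n$.

The variable $F=J_1(1+J_1e^{-Z_1})$ is $1$-local and has all moments. As $J_{n+1}-J_1\ge e^{Z_1}$,
\[
cn^{H-1}\le\EE[F/J_{n+1}]\le r^{-1/2}\EE[Fe^{-M_n/2}]+\EE[F^2e^{-2M_n}]^{1/2}\,\PP(J_n\le r)^{1/2}.
\]
Apply Proposition \ref{key} and choose $r$ large.
\end{proof}

\section{The upper bounds}

In this section (H1) holds and the system is spanning.

\subsection{The diagonalizable case}

\begin{proposition}\label{up1}
If the $C_j$ are diagonalizable and (H2) holds, then $I(\Theta;\xi_{[0,T]})\le CT^H$ for $T\ge1$.
\end{proposition}

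\begin{proof}
Let $q(z)=\bar z/(1+|z|^2)$. Using a fixed linear right inverse from Lemma \ref{alg}, define $f_t$ by $\lambda^i\cdot f_t=q(z^i_t)\ell_i(h_t)$ for all $i$. Then $g=h-\bC(\xi)f$ satisfies $\ell_i(g)=\ell_i(h)/(1+|z^i|^2)$. Thus $f=\sum_if^{(i)}$ with $|f^{(i)}|\le Cw^i$, and $|g|\le C\sum_iw^i$. Lemma \ref{ruin} and Proposition \ref{key} give
\[
\EE(w^i_t)^2\le C(1+t)^{H-1},\qquad\EE\int_0^T(|f|^2+|g|^2)\le CT^H .
\]
By Lemma \ref{hide}, this settles $H=1/2$. In the other cases it remains to bound the $\cH$-norm, and we do so for each $i$ separately.

\emph{Case $H<1/2$.} For $s<t$, Lemma \ref{ruin} and the conditional Cauchy--Schwarz inequality give
\[
\EE w_sw_t\le\EE\big[\Psi_s(Z^s)^{1/2}\,\Psi_{t-s}(Z^t)^{1/2}\big].
\]
The two factors are nonincreasing functions of the increments of $\Re\lambda\cdot B$ on $[0,s]$ and on $[s,t]$, respectively. Increments over disjoint intervals are negatively correlated. Apply (c) to polygonal approximations and pass to the limit by continuity. With Proposition \ref{key}, this gives
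\[
\EE w_sw_t\le C(1+s)^{H-1}(1+t-s)^{H-1}.
\]
Since $\int_0^\infty(1+r)^{H-1}r^{-2H}dr<\infty$, the expectation of \eqref{CM} is at most $CT^H$.

\emph{Case $H>1/2$.} Let $0<t-s<1$. The formula for the chordal distance on the Riemann sphere gives $|q(z_t)-q(z_s)|\le Cw_sw_t|z_t-z_s|$. By \eqref{flow}, this is at most $Cw_t\rho$, where
\[
\rho=|e^{\lambda\cdot(B_t-B_s)}-1|+\Big|\int_s^te^{\lambda\cdot(B_t-B_u)}\ell(d\eta_u)\Big| .
\]
Since $|h|\le a$, we have $\EE[\rho^4\mid B]^{1/2}\le F$ for a function $F$ of the increments of $B$ on $[s,t]$ with $\|F\|_{2p}\le C(t-s)$. This $F$ is $1$-local for $Z^t$. Hence
\[
\EE|q(z_t)-q(z_s)|^2\le C\,\EE[F\Psi_t(Z^t)^{1/2}]\le C(t-s)(1+t)^{H-1}.
\]
By (H2), $\EE w_s^2|h_t-h_s|^2$ obeys the same bound, and therefore so does $\EE|f_t-f_s|^2$. Now use \eqref{CM2}.
\end{proof}

\subsection{The general nilpotent case}
Fix a small $\gamma>0$ and put $K=T^\gamma$. An event holds \emph{overwhelmingly} if it fails with probability $O(T^{-\infty})$, uniformly in the time parameters and in $h$. The next lemma is proved in the appendix.

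\begin{lemma}\label{anti}
Let $y$ be $\cF_s$-measurable with values in $\cA$. Overwhelmingly, either $|y|>e^K$ or $P(U_{s,s+1}y)\ge2e^{-K^2}$.
\end{lemma}

\begin{proposition}\label{up2}
Let $h$ be progressive with $|h|\le a$. If $H>1/2$, assume also that $\EE|h_t-h_s|^2\le a^2(t-s)$ for $0\le t-s\le1$. Then $I(\Theta;\xi_{[0,T]})\le C_\varepsilon T^{H+\varepsilon}$ for all $\varepsilon>0$ and $T\ge1$.
\end{proposition}

\begin{proof}
We may assume that $T$ is large. Define
\[
\mathcal O=\big\{x:\ \min_i|\ell_i(x)|\ge e^{K^3},\ |y(x)|\le e^K,\ P(y(x))\ge e^{-K^2}\big\}.
\]

\emph{Step 1.} We claim that $\PP(\xi_t\notin\mathcal O)\le CK^{3/H}t^{H-1}$ for $T^H\le t\le T$. Put $s=t-1$ and $M^i=\max_{v\le s}\Re\lambda^i\cdot(B_s-B_{s-v})$. By scaling and Proposition \ref{key}, the event $\{\min_iM^i\le2K^3\}$ satisfies the claimed bound. We work on its complement.

Lemmas \ref{ruin} and \ref{esc} show that, overwhelmingly,
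\[
1+|z^i_s|\ge\exp(M^i-K^{1/2}).
\]
The iterated integrals of $B$ have all moments, uniformly on unit intervals. So by scaling, $\sup_{u\le v\le T}|U_{u,v}|\le T^C$ overwhelmingly. Conditioning on $B$ in \eqref{flow} then gives $|\xi^i_s|\le T^Ce^{M^i}$ overwhelmingly. Thus
\[
|z^i_s|\ge e^{2K^3-K},\qquad|y(\xi_s)|\le e^{K/2}.
\]
Next, $\xi_t=\Phi_{s,t}(\xi_s+\rho)$, where overwhelmingly $|\rho|\le T$ and $|B_t-B_s|\le\log T$. It follows that
\[
|z^i_t|\ge e^{K^3},\qquad y(\xi_t)=U_{s,t}\,y(\xi_s+\rho)=U_{s,t}\,y(\xi_s)+O(e^{-K^3}).
\]
In particular $|y(\xi_t)|\le e^K$ and $P(y(\xi_t))=P(U_{s,t}y(\xi_s))+O(e^{-K^3/2})$. Lemma \ref{anti} completes the step.

\emph{Step 2.} Let $\theta:\RR\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $y=y(x)$, put
\begin{gather*}
\chi(x)=\theta(e^{-K}|y|)\,\theta\big(e^{-K^2}/P(y)\big)\prod_i\theta\big(e^{K^3}/|\ell_i(x)|\big),\\
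\Upsilon(x)=\chi(x)\,\bC(y)^\top\big(\bC(y)\bC(y)^\top\big)^{-1}\mathsf S(x)^{-1}.
\end{gather*}
Both are set to zero where the formulas are undefined. Then $\bC\Upsilon=\chi I$, and $\chi=1$ on $\mathcal O$.

On the support of $\chi$, the factor $\mathsf S^{-1}$ is $O(e^{-K^3})$. Every other factor is $O(e^{CK^2})$. Applying $|x^i|\nabla_{x^i}$ costs at most another factor $e^{CK^2}$, because $|x^i|\,|\nabla_{x^i}y|\le C|y|^2$ and $|x^i|/|\ell_i(x)|\le C|y|$. Hence
\[
|\Upsilon(x)|+\sum_i(1+|x^i|)|\nabla_{x^i}\Upsilon(x)|\le e^{-K^3/2}.
\]
Put $d(x,x')=\sum_i|x^i-x'^i|/(1+|x^i|)$. Treating $d\le1/2$ and $d>1/2$ separately, we get $|\Upsilon(x)-\Upsilon(x')|\le4e^{-K^3/2}d(x,x')$.

Apply Lemma \ref{hide} with $f=\Upsilon(\xi)h$ and $g=(1-\chi(\xi))h$. By Step 1,
\[
\EE\int_0^T|g|^2\le CT^{H+3\gamma/H}.
\]
If $H\le1/2$, the term involving $f$ is $O(T^{-\infty})$ by \eqref{CM}. If $H>1/2$, then \eqref{flow} gives $\EE d(\xi_s,\xi_t)^2\le C(t-s)$ for $t-s\le1$. So $\EE|f_t-f_s|^2\le Ce^{-K^3}(t-s)$, and \eqref{CM2} gives the same conclusion. Take $\gamma\le\varepsilon H/3$.
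\end{proof}

\section{The lower bounds}

We take $\Theta=(\theta_n)_{n\ge0}$ with independent identically distributed entries. On $[n,n+1]$ the signal is a fixed multiple of $\phi(t-n)\theta_n$, where $\phi(v)=\min(v,\delta-v)_+$ and $\delta\le1$. For a small enough multiple, (H2) holds. By independence, the information about $\Theta$ is at least the sum of the informations about the $\theta_n$.

Suppose $\theta_n$ is uniform on the signed coordinate vectors of a Euclidean space, and $\Xi$ is a function of $\xi_{[0,n+1]}$. Pinsker's inequality gives
\begin{equation}\label{pin}
I(\theta_n;\xi_{[0,n+1]})\ge\tfrac12\EE\big|\EE[\theta_n\mid\xi_{[0,n+1]}]\big|^2\ge\frac{(\EE\,\theta_n\cdot\Xi)^2}{2\,\EE|\Xi|^2}.
\end{equation}

\begin{proposition}\label{lo1}
If the system is spanning, then $\cI^\xi(T)\ge cT^H$ for large $T$.
\end{proposition}

\begin{proof}
Fix one index $i$ and a vector $e$ with $\ell(e)=1$. Let $\theta_n=\pm1$ and $h_t=a'\phi(t-n)\theta_ne$, with $a'=a/|e|$. Then
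\[
z_{n+\delta}-z_n=\theta_n\alpha+\nu,\qquad\alpha=a'\int_0^\delta e^{\lambda\cdot(B_{n+\delta}-B_{n+v})}\phi(v)\,dv,
\]
where $(z_n,\alpha,\nu)$ is independent of $\theta_n$. Put $\Xi=1\{|z_n|\le r'\}\tanh\Re(z_{n+\delta}-z_n)$. Then $\EE\Xi^2\le Cn^{H-1}$ by Proposition \ref{key}, and
\[
\EE\theta_n\Xi=\tfrac12\EE\big[\tanh\Re(\nu+\alpha)-\tanh\Re(\nu-\alpha);\ |z_n|\le r'\big].
\]
Let $O$ be the event that $\lambda\cdot B$ oscillates by at most $1$ on $[n,n+\delta]$. It is $1$-local for $Z^n$, and $\PP(O^c)\le Ce^{-c\delta^{-2H}}$. On $O$ we have $c\delta^2\le\Re\alpha\le C$, so the integrand is nonnegative there.

On $O\cap\{J_n(Z^n)\le r\}$, formula \eqref{flow} bounds $\EE[|z_n|^2+|\nu|^2\mid B]$ by a constant independent of $\delta$. Choose $r'$ so that, on this event, $|z_n|,|\nu|\le r'$ with conditional probability at least $1/2$. Proposition \ref{key} with $F=1_{O^c}$ gives
\[
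\PP(O^c,\ |z_n|\le r')+\PP(O^c,\ J_n\le r)\le Ce^{-c\delta^{-2H}}n^{H-1}.
\]
Together with Lemma \ref{low}, this yields
\[
\EE\theta_n\Xi\ge\big(c\delta^2-Ce^{-c\delta^{-2H}}\big)n^{H-1}.
\]
Fix $\delta$ small, apply \eqref{pin}, and sum over $n$.
\end{proof}

\begin{proposition}\label{lo2}
If the system is not spanning, then $\cI^\xi(T)\ge cT$ for large $T$.
\end{proposition}

\begin{proof}
Let $\delta=1$, let $\theta_n$ be uniform on the signed coordinate vectors of $\RR^k$, and let $h_t=a\phi(t-n)\theta_n$. The matrix $\bC(x)$ has rank less than $k$ over the field of rational functions. So there is a nonzero polynomial map $v:\RR^k\to\RR^k$ with $v(x)^\top\bC(x)=0$.

We first show that the It\^o integral $\int v(\xi)\cdot d\eta$ is a function of $\xi$. The argument is a case of the trapezoid rule for rough integrals; compare \cite{LST}. Fix $\alpha\in(1/3,\min(H,1/2))$. The dyadic polygonal approximations of $(B,\eta)$ converge in probability, in the $\alpha$-H\"older rough path metric, to its geometric lift \cite[Chapter 15]{FV}. The process $\xi$ solves \eqref{xi} as a rough equation driven by this lift. Since $v^\top\bC=0$, the rough integral of $v(\xi)$ against $\xi$ is
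\begin{equation}\label{rough}
\int v(\xi)\cdot d\eta+\frac12\int\operatorname{div}v(\xi)\,dt .
\end{equation}
Here the second order terms $\int(B_u-B_{t_j})\,dW_u$ contribute martingale sums that tend to zero.

The trapezoid sums $\sum_j\frac12(v(\xi_{t_j})+v(\xi_{t_{j+1}}))\cdot(\xi_{t_{j+1}}-\xi_{t_j})$ differ from the compensated Riemann sums by
\[
\sum_jG(\xi_{t_j})A_{t_j,t_{j+1}}+o(1),
\]
where $G$ is polynomial and $A$ is the L\'evy area of $(B,\eta)$. The sum of the $A_{t_j,t_{j+1}}$ between grid points $s<t$ is the difference between the areas of the path and of its polygon. So it is $o(1)(t-s)^{2\alpha}$, uniformly on compact intervals. As $3\alpha>1$, the discrete Young inequality shows that the displayed error tends to zero. Thus \eqref{rough} is a limit of functions of $\xi$, as required.

Given $(B,\Theta)$, the vector $\xi_t$ is a nondegenerate Gaussian for $t>0$. Hence $e_t=v(\xi_t)/|v(\xi_t)|$ is defined almost surely. Integrating against the observed semimartingale $\int v(\xi)\cdot d\eta$, we see that
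\[
\Xi=\int_n^{n+1}\phi(t-n)\,e_t\,(e_t\cdot d\eta_t)
\]
is a function of $\xi_{[0,n+1]}$. We have $\EE|\Xi|^2\le C$ and $\EE\theta_n\cdot\Xi=a\EE Y$, where
\[
Y=\int_n^{n+1}\phi(t-n)^2(e_t\cdot\theta_n)^2dt\in[0,1].
\]
Let $\mathbb Q$ be the Girsanov measure that removes the drift $h$ on $[n,n+1]$. Under $\mathbb Q$, $\theta_n$ is independent of $\xi_{[0,n+1]}$, so $\EE_{\mathbb Q}Y=k^{-1}\int\phi^2$. Also $\EE_{\mathbb Q}Y\le e^{a^2/2}(\EE Y)^{1/2}$ by the Cauchy--Schwarz inequality. Hence $\EE Y\ge c$, and \eqref{pin} concludes the proof.
\end{proof}

\begin{proposition}\label{lo3}
In all cases, $\cI^\zeta(T)\ge cT$ for large $T$.
\end{proposition}

\begin{proof}
Let $\theta_n$ be uniform on $\{0,e\}$, where $|e|=1$, and let $h_t=a\phi(t-n)\theta_n$. The bracket of $\zeta$ has the continuous density $\Lambda\Lambda^\top$. Hence
\[
(\zeta_{n+1}-\zeta_n)^\top(\Lambda_n\Lambda_n^\top)^{-1}(\zeta_{n+1}-\zeta_n)=\Big|\int_n^{n+1}\Lambda_n^{-1}\Lambda_t\,d\eta_t\Big|^2
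\]
is a function of $\zeta_{[0,n+1]}$. Its joint law with $\theta_n$ does not depend on $n$. Its two conditional means are finite and differ by $a^2\EE|\int\phi(t)\Lambda_te\,dt|^2$, which is positive for small $\delta$. So each $\theta_n$ contributes at least a fixed positive amount of information.
\end{proof}

\section{The growth of information and the optimal control problem}

The preceding sections give our main result.

\begin{theorem}\label{main}
Let $H\in(1/3,1)$, let (H1) hold, and take the suprema over signals satisfying (H2). As $T\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] If the system is not spanning, then $\cI^\xi(T)\asymp T$.
\item[(ii)] If it is spanning, then $cT^H\le\cI^\xi(T)\le C_\varepsilon T^{H+\varepsilon}$ for every $\varepsilon>0$.
\item[(iii)] If it is spanning and the $C_j$ are diagonalizable over $\mathbb C$, then $\cI^\xi(T)\asymp T^H$.
\item[(iv)] In all cases, $\cI^\zeta(T)\asymp T$.
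\end{enumerate}
\end{theorem}

\begin{proof}
Both $\xi$ and $\zeta$ are functions of $(B,\eta)$, and $I(\Theta;(B,\eta)_{[0,T]})\le a^2T/2$ by F\"ollmer's inequality. The other bounds are Propositions \ref{up1}, \ref{up2} and \ref{lo1}--\ref{lo3}.
\end{proof}

We now return to the control problem. Let $W^0$ be a Brownian motion independent of $(B,W)$, and consider
\[
dX_t=b(t,X_t,u_t)\,dt+\Sigma\,dW^0_t,\qquad h_t=\mathsf h(X_t),\qquad
J_T(u)=\EE\int_0^T\mathsf f(t,X_t,u_t)\,dt,
\]
with $X_0$ deterministic and controls in a compact set $\mathbb U\subset\RR^d$.

\begin{enumerate}
\item[\bf(H3)] $\Sigma$ is constant, and $\mathsf h$ is bounded and Lipschitz. The functions $b,\mathsf f$ are measurable, uniformly Lipschitz in $x$, and bounded at $x=0$. For some $\kappa>0$,
$(b(t,x,u)-b(t,x',u))\cdot(x-x')\le-\kappa|x-x'|^2$.
\end{enumerate}

Controls are progressive for the filtration of $(W^0,B,W)$. Let $\cV^\xi(T)$ and $\cV^\zeta(T)$ be the infima of $J_T$ over controls adapted to the resulting $\xi$ and $\zeta$, respectively. Let $\cV^0(T)$ be the infimum over deterministic controls.

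\begin{theorem}\label{control}
Let $H\in(1/3,1)$, let (H1) and (H3) hold, and let the system be spanning. Then, for $\varepsilon>0$ and $T\ge1$,
\[
0\le\cV^0(T)-\cV^\xi(T)\le C_\varepsilon T^{(1+H)/2+\varepsilon}.
\]
There is a scalar system satisfying these assumptions for which $\cV^0(T)-\cV^\zeta(T)\ge cT$ for large $T$.
\end{theorem}

\begin{proof}
By dissipativity, $\EE|X_t|^2$ is bounded uniformly in $t$ and $u$. So $h$ satisfies the assumptions of Proposition \ref{up2} for some $a$. With $\Theta=W^0$, every $\xi$-adapted control therefore has
\[
I:=I(W^0;u_{[0,T]})\le C_\varepsilon T^{H+\varepsilon}.
\]

For a deterministic control $v$, let $\mathcal J(v,W^0)$ be the realized cost. If $W^0$ is shifted by $\psi$, the change $\Delta$ in the state satisfies $\frac d{dt}|\Delta|\le-\kappa|\Delta|+|\Sigma||\dot\psi|$. Thus $\mathcal J(v,\cdot)$ is $C\sqrt T$-Lipschitz in Cameron--Martin directions. Gaussian concentration gives
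\[
\log\EE\exp\big(\vartheta\,(J_T(v)-\mathcal J(v,W^0))\big)\le C\vartheta^2T .
\]
As in \cite{XR}, apply the Donsker--Varadhan inequality to the joint law of $(u,W^0)$ and the product of its marginals. We obtain
\[
\vartheta\,(\cV^0(T)-J_T(u))\le I+C\vartheta^2T\qquad(\vartheta>0).
\]
Optimizing over $\vartheta$ proves the first claim.

For the example take $k=m=1$, $C_1=D=\Sigma=1$, $b=-x$, $X_0=0$, $\mathsf h=\tanh$, $\mathsf f=-ux$ and $\mathbb U=[-1,1]$. Then $\cV^0=0$. The bracket of $\zeta$ determines $\Lambda=e^{-B}$, so $\eta=\int\Lambda^{-1}d\zeta$ is adapted to $\zeta$. Put $u_t=\tanh(\eta_t-\eta_{t-1})$ for $t\ge2$, and $u_t=0$ before. Gaussian integration by parts gives, for $t\ge2$,
\[
\EE X_tu_t=\int_{t-1}^t\operatorname{Cov}(X_t,X_s)\,\EE\big[\tanh'(\eta_t-\eta_{t-1})\tanh'(X_s)\big]ds\ge c .
\]
Hence $\cV^\zeta(T)\le-c(T-2)$.
\end{proof}

We do not determine whether the factor $T^\varepsilon$ in Theorem \ref{main}(ii) can be removed. Nor do we claim that the exponent $(1+H)/2$ is optimal.

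\section{Appendix}

\emph{Proof of Lemma \ref{dec}.}
We condition on staying below a barrier on a finite grid, a device also used in \cite{Mon}. Replace $F$ by $\EE[F\mid Z]$. Scaling only lowers the barrier, so we may assume $L=1$, and also $t>2$. We write the proof for a standard fBm, with covariance $\varrho$. A constant multiple changes only the constants.

Let $S\subset[2,t]$ be finite, and let $\varphi:S\to[0,\infty)$. Put $G(\varphi)=\PP(Z\le\varphi\text{ on }S)$, and let $\nu$ be the corresponding conditional law. By Pr\'ekopa's theorem, $\log G$ is concave. Put $\mu_\varphi(s)=\partial\log G/\partial\varphi(s)\ge0$. Gaussian integration by parts gives
\begin{equation}\label{mean}
\EE_\nu Z=-\sum_{s\in S}\mu_\varphi(s)\varrho(\cdot,s).
\end{equation}

\emph{Step 1.} We claim that, for a constant $C_*\ge1$ and all $r>0$,
\begin{equation}\label{rep}
\mu_\varphi(S_r)\le C_*r^{-H},\qquad S_r=S\cap[r,2r].
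\end{equation}
Suppose not. Since $\varrho(s,s')\ge\frac12\min(s,s')^{2H}$, formula \eqref{mean} gives $\EE_\nu Z\le-\frac12C_*r^H$ on $S_r$. By (b), $\EE_\nu\max_{S_r}|Z-\EE_\nu Z|\le Cr^H$. For large $C_*$ it follows that $\nu(Z\le-r^H\text{ on }S_r)\ge1/2$. Hence $G(\varphi-r^H1_{S_r})\ge G(\varphi)/2$. Concavity now yields $\mu_\varphi(S_r)\le r^{-H}\log2$, a contradiction.

\emph{Step 2.} From now on $\varphi(s)=(2s)^{H/2}$. Concavity and \eqref{rep} give
\[
\log G(\varphi)\le\log G(0)+\sum_s\varphi(s)\mu_0(s)\le\log G(0)+C .
\]
As $S$ increases to a dense set, $G(0)$ decreases to $\mathsf q(t/2)$, where $\mathsf q(u)=\PP(Z\le0\text{ on }[1,u])$. Slepian's inequality and scaling give
\[
\mathsf q(u)^n\le\mathsf q(u^n)\le\PP(M_{u^n}\le1)/\PP(M_1\le1).
\]
Letting $n\to\infty$ and using (a), we get $\mathsf q(u)\le u^{H-1}$. It remains to prove $\EE_\nu F\le C\|F\|_p$, uniformly in $S$ and $t$.

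\emph{Step 3.} Let $\Pi=\EE[Z\mid Z_S]$, and define the seminorm
\[
\|\pi\|_*=\inf\{\|\psi\|_\cH:\ \psi=\pi\text{ on }[-1,1],\ \psi=0\text{ on }[2,\infty)\}.
\]
By \eqref{CM} and a cutoff, $\|\pi\|_*\le C\|\pi\|_{C^2[-3/2,3/2]}$ whenever $\pi(0)=0$.

Use the time reversed Mandelbrot--Van Ness representation
\[
Z_v=c\int\big[(u-v)_+^{H-1/2}-u_+^{H-1/2}\big]\,d\tilde V_u .
\]
Then $Z_S$ is measurable with respect to the $\sigma$-field $\mathcal G$ generated by the increments of $\tilde V$ on $[2,\infty)$ and by $N=\int_0^2u^{H-1/2}d\tilde V_u$. We have $\EE[Z\mid\mathcal G]=\Pi^1+N\mathsf e$. Here $\Pi^1$ is a Gaussian process, smooth on $(-\infty,2)$ and zero at $0$. The deterministic function $\mathsf e\in\cH$ is constant on $[2,\infty)$. Subtracting a smooth step function shows that $\|\mathsf e\|_*<\infty$. By Fernique's theorem and Jensen's inequality, $\EE\exp(c\|\Pi\|_*^2)\le C$ uniformly in $S$.

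The same representation shows that $\|\varrho(\cdot,2)\|_*<\infty$. For $s\ge2$, the function $\varrho(\cdot,s)-\varrho(\cdot,2)$ vanishes at $0$ and has $C^2[-3/2,3/2]$-norm at most $C(1+s^{2H-1})$. By \eqref{mean} and \eqref{rep},
\[
\|\EE_\nu\Pi\|_*\le C\sum_{r=2,4,8,\dots}(1+r^{2H-1})r^{-H}\le C .
\]
Together with (b), this gives $\EE_\nu\exp(c\|\Pi\|_*^2)\le C$, for a smaller $c$.

\emph{Step 4.} The process $Z^\circ=Z-\Pi$ is independent of $Z_S$. Its Cameron--Martin space consists of the elements of $\cH$ that vanish on $S$. Since $F$ depends only on the path in $[-1,1]$, inequality \eqref{shift} gives
\[
\EE F(\pi+Z^\circ)\le\big(\EE F^p(\pi'+Z^\circ)\big)^{1/p}\exp\big(\|\pi-\pi'\|_*^2/(2p-2)\big).
\]
Integrate with $\pi$ and $\pi'$ independent, distributed as $\Pi$ under $\nu$ and under $\PP$, respectively. For large $p$, H\"older's inequality and Step 3 give $\EE_\nu F\le C\|F\|_p$. \qed

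\medskip
\emph{Proof of Lemma \ref{esc}.}
Let $L$ be large. Put $\alpha=H/2$ and $y=L^{\gamma/2}$, and choose $\Delta=2^{j_0}\in[L^{\gamma/16},2L^{\gamma/16}]$. Call a path \emph{regular} if
\[
|\sz_v-\sz_{v'}|\le|v-v'|^\alpha\log L\qquad\text{for }v,v'\in[0,L],\ |v-v'|\le1 .
\]
The path $Z$ fails to be regular with probability $O(L^{-\infty})$. Define the bump
\[
\psi(v)=\sum_{j=0}^{j_0}2^{j\alpha}(1-2^{-j}|v|)_+ .
\]
It is supported in $[-\Delta,\Delta]$ and bounded by $\Delta$. It has a Lipschitz constant $C'$ independent of $L$, and
\[
\psi(0)-\psi(v)\ge(\min(|v|,\Delta)/2)^\alpha-1 .
\]
By scaling, its translates by $u\ge\Delta$ have $\cH$-norm at most $C\sum_j2^{j(\alpha-H)}\le C$.

Call $\tau\in[0,L]$ \emph{sharp} for $\sz$ if
\[
\sz_v\le\sz_\tau+2C'+1-\big(\min(\tau-v,\Delta)/2\big)^\alpha\qquad\text{for all }v\in[0,\tau].
\]

\emph{Step 1: sharp times are abundant.} For an integer $x\in[0,L^2]$, let $E$ be the set of regular paths that reach $x+y$ in $[0,L]$ but have no sharp time with value in $[x,x+y]$. We show that $\PP(Z\in E)=O(L^{-\infty})$, uniformly in $x$. The proof is a many-to-many counting argument of the kind used in percolation.

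Put $n=\lfloor y/\Delta^2\rfloor-1\asymp L^{3\gamma/8}$. For $\sz\in E$ and $1\le i\le n$, let $\tau_i$ be the first hitting time of $x+i\Delta^2$. By regularity, $\tau_1$ and the gaps between these times exceed $5\Delta$. Fix an integer $J$. For a $J$-element set $\mathbf u$ of integers in $[\Delta,L]$, put
\[
E_{\mathbf u}=\big\{\sz\in E:\ \mathbf u\subset\{\lfloor\tau_1\rfloor,\dots,\lfloor\tau_n\rfloor\}\big\},\qquad
\psi_{\mathbf u}=\sum_{u\in\mathbf u}\psi(\cdot-u).
\]
Let $\sz\in E_{\mathbf u}$ and $\lfloor\tau_i\rfloor\in\mathbf u$. The later bumps vanish on $[0,\tau_i]$. The earlier bumps are supported where $\sz\le\sz_{\tau_i}-\Delta^2+(\Delta+1)\log L$, so adding them keeps the path below $\sz_{\tau_i}$ on $[0,\tau_i]$. Adding the bump at $\lfloor\tau_i\rfloor$ then makes $\tau_i$ sharp for $\sz+\psi_{\mathbf u}$, with value in $[x,x+y]$.

Suppose a path $\mathsf w$ lies in both $E_{\mathbf u}+\psi_{\mathbf u}$ and $E_{\mathbf u'}+\psi_{\mathbf u'}$. Each point of $\mathbf u'$ is within distance $1$ of a sharp time $\tau'$ of $\mathsf w$ with value in $[x,x+y]$. If $\psi_{\mathbf u}(\tau')=0$, then $\tau'$ is also sharp for $\mathsf w-\psi_{\mathbf u}\in E$, with the same value. This is impossible. So every point of $\mathbf u'$ is within $\Delta+1$ of $\mathbf u$. Consequently, each path lies in at most $C_J\Delta^J$ of the sets $E_{\mathbf u}+\psi_{\mathbf u}$.

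There are at most $L^J$ sets $\mathbf u$. By \eqref{shift} and H\"older's inequality,
\[
\binom nJ\PP(E)=\sum_{\mathbf u}\PP(E_{\mathbf u})\le C_J\sum_{\mathbf u}\PP(E_{\mathbf u}+\psi_{\mathbf u})^{1-\gamma/16}\le C_JL^{J\gamma/16}\Delta^J .
\]
Thus $\PP(E)\le C_JL^{-J\gamma/4}$ for every $J$.

\emph{Step 2: each sharp time gives a chance to escape.} Fix a regular path $Z$ outside all the sets $E$. Then $M_L\le L^2$. If $M_L\le L^\gamma$ there is nothing to prove. Otherwise there are sharp times $s_1,\dots,s_{n'}$, with $n'\asymp L^{\gamma/2}$, whose values lie in $[M_L-L^\gamma/2,M_L]$ and increase by at least $y$ at each step. Sharpness forces $s_1<\dots<s_{n'}$, and regularity gives $s_1\ge1$.

Put $A_i=\int_0^{s_i}e^{2Z}$. Regularity and sharpness give
\[
c(\log L)^{-1/\alpha}e^{2Z_{s_i}}\le A_i\le CLe^{2Z_{s_i}} .
\]
In particular $A_{i-1}\le L^{-2}A_i$. Use the Cauchy--Schwarz inequality on the last $\sqrt{\log L}$ units of time before $s_i$, and sharpness on the rest. This gives
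\[
\int_0^{s_i}e^Z\le(\log L)^{1/4}A_i^{1/2}+Ce^{Z_{s_i}}\Big(\int_{\sqrt{\log L}}^\infty e^{-(v/2)^\alpha}dv+Le^{-(\Delta/2)^\alpha}\Big)\le2(\log L)^{1/4}A_i^{1/2}.
\]

Let $N_i=\int_0^{s_i}e^Z\sigma\,d\beta$. With probability $1-O(L^{-\infty})$, we have $|N_{i-1}|\le LA_{i-1}^{1/2}\le A_i^{1/2}$ for all $i\geq2$. The increments $N_i-N_{i-1}$ are independent centered Gaussians with variance at least $\sigma_0^2A_i/2$. Each exceeds $(2a_1(\log L)^{1/4}+2)A_i^{1/2}$ with probability at least $\exp(-C\sqrt{\log L})$. So with probability $1-O(L^{-\infty})$, at least one of them does. For that $i$,
\[
R^\sigma_L\ge A_i^{1/2}\ge\exp(M_L-L^\gamma).
\]
All these bounds are uniform in $\sigma$ and in the path. \qed

\medskip
\emph{Proof of Lemma \ref{anti}.}
Let $\mathbb G$ be the free nilpotent group of step $k$ over $\RR^m$. Let $\Sig$ denote the $\mathbb G$-valued signature over $[s,s+1]$. Then $U_{s,s+1}=\pi(\Sig B)$, where $\pi$ is a polynomial map of $\mathbb G$ onto the unipotent group of Lemma \ref{alg}.

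The function $p_y(g)=P(\pi(g)y)$ is a polynomial on $\mathbb G$, of weighted degree at most some $d$. By Lemma \ref{alg}, it is nonzero for every $y\in\cA$. Its squared Euclidean coefficient norm $\|p_y\|^2$ is thus a strictly positive polynomial in $y$. Such a polynomial is bounded below by $c(1+|y|)^{-C}$ \cite[Example A.2.7]{Hor}. Hence $\|p_y\|\ge e^{-CK}$ when $|y|\le e^K$.

By Chow's theorem, every element of $\mathbb G$ is the signature of a polygonal path on an equidistant grid. By Baire's theorem, we can fix one grid of $[s,s+1]$ whose space $\mathcal P$ of polygonal paths has signatures filling a nonempty open set. The grid can be chosen independently of $s$, up to translation. Extend these paths by zero on $[0,s]$.

Orthogonal projection in the Cameron--Martin space on $[0,s+1]$ gives $B=B^\circ+G$. Here $G$ is a Gaussian element of $\mathcal P$, independent of $B^\circ$. Since $B=B^\circ$ on $[0,s]$, $G$ is independent of $(B^\circ,y)$. Its covariance is bounded above and below uniformly in $s$. Indeed, the Cameron--Martin norm on $\mathcal P$ lies between the norm for the increments on $[s,s+1]$ and the norm \eqref{CM}.

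Consider the polynomial $Q(v)=p_y(\Sig(B^\circ+v))$ on $\mathcal P$, defined by translation of the rough path. It depends only on $(B^\circ,y)$, and $Q(G)=P(U_{s,s+1}y)$. Overwhelmingly, the rough path norm of $B^\circ$ on $[s,s+1]$ is at most $T$.

Write $p_y=\sum_{j\le d}p_j$, with $p_j$ homogeneous of weight $j$. The part of $Q$ of degree $j$ is $p_j(\Sig v)$ plus a polynomial of norm at most $T^C\sum_{j'>j}\|p_{j'}\|$. The map $p_j\mapsto p_j\circ\Sig|_{\mathcal P}$ is injective, by the choice of $\mathcal P$. Downward induction on $j$ gives
\[
\|Q\|\ge T^{-C}\|p_y\|\ge e^{-CK}.
\]
Now apply (d) given $(B^\circ,y)$. The conditional probability that $|Q(G)|<2e^{-K^2}$ is at most $C\exp((CK-K^2)/d)=O(T^{-\infty})$. Since $P\ge0$, the lemma follows. \qed

\end{document}
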